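\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Sharp Bound on the Lyapunov Spectrum\\ of Coloured Gaussian Hermitian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the time-ordered exponential of a centred Gaussian process of traceless Hermitian $N\times N$ matrices, with bounded variance and arbitrary time correlations. If its covariance operator does not exceed that of an isotropic white noise, then the partial sums of the finite-time Lyapunov exponents are dominated, in increasing convex order, by the Gaussian law of the white noise problem. The bound is optimal for every $N$ and every time. For a uniformly random initial frame, we also prove a positive lower bound, uniform in time, on the amount by which the mean partial sums fall short of their white noise values. An example shows that a non-Gaussian noise can have an arbitrarily small spectral density and an arbitrarily large top exponent. For real symmetric Gaussian noise we obtain the optimal bound on the even, frame-averaged moments of the volumes, and a bound on the mean partial sums which is optimal within a factor $1+2/N$.
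\end{abstract}

\section{Introduction}

In this work we ask how much of the exact solution of Gamba and Kolokolov~\cite{gk} for a continuous product of random matrices survives when the noise is coloured.

In ref.~\cite{gk} the finite-time Lyapunov exponents of an isotropic white noise of intensity $D$ were found to be jointly Gaussian, with means $D(N-2k+1)$. These are the means for real symmetric noise (see also refs.~\cite{lj,bh,new}). For Hermitian noise, with volumes measured in the Hermitian norm, the means are twice as large and the covariance is the same (cf.\ ref.~\cite{for}). Ref.~\cite{gk} closes by pointing to coloured noise, which had been studied for $N=2$ in ref.~\cite{cfkl}.

The results we know for correlated noise are of three kinds. For one-dimensional Schr\"odinger operators there are formulae at weak coupling~\cite{ssb} and for short-range correlations~\cite{gmv}; the latter give an exponent below the white noise value. Rough path theory gives tail estimates for general Gaussian noises, but without sharp constants~\cite{cll}, while the explicit estimates of ref.~\cite{hntw} are designed for independent factors. Finally, it was argued in ref.~\cite{iksz}, by a saddle point method, that a real isotropic Gaussian noise of finite correlation time has exactly the spectrum of the white noise with the same integrated correlation.

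Here we show that the Hermitian white noise law is the optimal upper bound among all Gaussian noises with a smaller covariance (Theorem~\ref{t1}). We assume neither stationarity, isotropy, the Markov property nor weak coupling. In particular, a stationary ergodic centred Gaussian Hermitian noise with spectral density at most $2D$ has
\[
\lambda_1+\cdots+\lambda_k\le 2Dk(N-k)
\]
in the limit of large times. The inequality is strict as soon as the noise has finite variance, and we bound the deficit from below (Theorem~\ref{t2}). For non-Gaussian noise no bound of this kind holds for $\lambda_1$, whatever the constant (Theorem~\ref{t3}). Real matrices, for which our results are less complete, are treated in the Appendix (Theorem~\ref{t4}).

The method starts from two features of ref.~\cite{gk}: the noise can be deformed into the complex domain, and the white noise answer does not depend on the rotational part of the noise. We add a circular complex Gaussian noise which makes the Hermitian part white and leaves all the memory in a non-anticipating rotation. This can only increase the averages of interest, by subharmonicity. The use of subharmonicity for Lyapunov exponents goes back to refs.~\cite{her,cs}, and complex Gaussian averages of time-ordered exponentials appear in ref.~\cite{dh}.

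\section{Averages over a coloured noise}

Let $N\ge2$ and $d=N^2-1$. Let $E_1,\dots,E_d$ be a basis of the traceless Hermitian matrices with $\tr E_aE_b=\delta_{ab}$, so that
\begin{equation}\label{compl}
\sum_aE_aAE_a=(\tr A)\one-A/N .
\end{equation}
We write $A_a=\tr E_aA$ for the components of a traceless matrix, $|A|$ for the Hilbert--Schmidt norm and $\|A\|$ for the operator norm.

We consider
\[
\dot P_t=X(t)P_t,\qquad P_0=\one,\qquad X=S+R,\qquad 0\le t\le T,
\]
where the strain $S$ is traceless Hermitian and the rotation $R$ is traceless anti-Hermitian. By a \emph{Gaussian noise} we mean that $(S,R)$ is a measurable, jointly Gaussian process with $\la S(t)\ra=0$ and $\sup_t\la|X(t)|^2\ra<\infty$. We associate with it the Hermitian kernel
\[
Q_{ab}(t,s)=\la S_a(t)X_b(s)\ra\quad(t>s),\qquad
Q_{ab}(t,s)=\overline{Q_{ba}(s,t)}\quad(t<s).
\]
The real part of $Q$ is the covariance of $S$. We say that the noise has \emph{intensity at most} $D>0$ if
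\begin{equation}\label{int}
Q\le 2D\quad\text{as an operator on }L^2([0,T];\mathbb C^d).
\end{equation}

The main case is $R=0$. Then (\ref{int}) says that
\begin{equation}\label{cov}
\la\Big(\int_0^T\tr f(t)S(t)\,dt\Big)^2\ra\le2D\int_0^T|f(t)|^2\,dt
\end{equation}
for all traceless Hermitian test functions $f$. The white noise of ref.~\cite{gk}, with weight $\exp(-\frac1{4D}\int\tr S^2)$, gives equality. A stationary process satisfies (\ref{cov}) for all $T$ if its spectral density matrix $\int e^{i\omega t}\la S_a(t)S_b(0)\ra dt$ is at most $2D$ at every frequency.

Any rotation with integrable paths which is independent of $S$, Gaussian or not, can be reduced to this case. Indeed, if $\dot U=RU$ and $U_0=\one$, then $U^*P$ is generated by $U^*SU$. Given $R$, this is a Gaussian noise with the same bound (\ref{cov}) and the same $|S(t)|$, and the unitary factor does not change volumes.

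For an orthonormal frame $v_1,\dots,v_N$ we define the finite-time exponents by
\[
L_k=T(\lambda_1+\cdots+\lambda_k)=\log\vol(P_Tv_1,\dots,P_Tv_k),
\]
where $\vol$ is the Hermitian norm of the exterior product. Since $L_N=0$, we put $L=(L_1,\dots,L_{N-1})$.

Let $M=[P_tv_1,\dots,P_tv_k]$, so that $\vol^2=\det M^*M$. Let $\Pi=M(M^*M)^{-1}M^*$ be the projection on the range of $M$, and $\Pi^\perp=\one-\Pi$. Differentiation gives
\begin{equation}\label{kin}
\frac{d}{dt}\log\vol=\tr S\Pi,\qquad
\dot\Pi=\Pi^\perp X\Pi+\Pi X^*\Pi^\perp .
\end{equation}
Apply this to a constant matrix $Z$ with Hermitian part $H$. By Taylor's formula, multiplication by $e^Z$ changes $\log\vol$ by
\begin{equation}\label{step}
\tr H\Pi+\re\tr H\Pi^\perp Z\Pi+O(|Z|^3).
\end{equation}
The remainder is uniform in $Z$ and $\Pi$, because projections are bounded. We also note that (\ref{compl}) implies
\begin{equation}\label{knk}
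\sum_a\tr E_a\Pi^\perp E_a\Pi=k(N-k).
\end{equation}

We first discretize time. Divide $[0,T]$ into intervals $I_1,\dots,I_n$ of length $h=T/n$, and put $X_j=\int_{I_j}X\,dt$ and $S_j=\int_{I_j}S\,dt$. For complex traceless matrices $z=(z_1,\dots,z_n)$ define
\[
F_k(z)=\log\vol(gv_1,\dots,gv_k),\qquad g=e^{z_n}\cdots e^{z_1},
\]
and $F=(F_1,\dots,F_{N-1})$. The step function equal to $X_j/h$ on $I_j$ converges to $X$ in $L^1[0,T]$ almost surely. By Gronwall's inequality $F(X_1,\dots,X_n)\to L$ almost surely. By (\ref{kin}) each component is bounded by $\sqrt N\int_0^T|S|\,dt$, so the convergence also holds in the mean. In what follows, constants in $O(\cdot)$ never depend on $h$ or $j$.

Next we add a complex noise. Let $B$ be a positive semidefinite Hermitian matrix indexed by pairs $\alpha=(j,a)$. Let $G=(G_1,\dots,G_n)$ be a centred complex Gaussian family of traceless matrices, independent of $X$, whose components satisfy
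\[
\la\overline{G_\alpha}\,G_\beta\ra=2B_{\alpha\beta},\qquad\la G_\alpha G_\beta\ra=0 .
\]
Then $\la(\re G_\alpha)G_\beta\ra=B_{\alpha\beta}$, and $e^{i\theta}G$ has the law of $G$ for every real $\theta$. If $B$ is real, the vectors $(\re G_\alpha)$ and $(\operatorname{Im}G_\alpha)$ are independent, each with covariance $B$.

Let $\Phi:\mathbb R^{N-1}\to\mathbb R$ be convex, Lipschitz and nondecreasing in each variable. Each $F_k$ is the logarithm of the norm of a nonvanishing holomorphic vector function, so it is plurisubharmonic. Hence $\Phi\circ F$ is plurisubharmonic too, and
\[
\Phi(F(z))\le\frac1{2\pi}\int_0^{2\pi}\Phi(F(z+e^{i\theta}G))\,d\theta .
\]
Averaging, we obtain
\begin{equation}\label{psh}
\la\Phi(F(X_1,\dots,X_n))\ra\le\la\Phi(F(Z_1,\dots,Z_n))\ra,\qquad Z_j=X_j+G_j .
\end{equation}

It remains to choose $B$. The Hermitian matrix
\[
Q^h_{ja,lb}=\int_{I_j}dt\int_{I_l}ds\;Q_{ab}(t,s)
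\]
is at most $2Dh$, by (\ref{int}) applied to step functions. We may therefore take
\begin{equation}\label{B}
B=2Dh-Q^h .
\end{equation}
Let $W_j$ be the Hermitian part of $Z_j$. It is centred, and
\[
\la W_{ja}Z_{lb}\ra=\la S_{ja}X_{lb}\ra+B_{ja,lb}.
\]
For $l<j$ the first term equals $Q^h_{ja,lb}$. For $l=j$ these two quantities have the same real part and are both $O(h^2)$. Thus
\begin{equation}\label{white}
\la W_{ja}Z_{lb}\ra=0\quad(l<j),\qquad
\la W_{ja}Z_{jb}\ra=2Dh\,\delta_{ab}+i\,O(h^2),
\end{equation}
where the $O(h^2)$ is real. All the variables are jointly Gaussian. Hence \emph{$W_j$ has covariance exactly $2Dh\,\delta_{ab}$ and is independent of $Z_1,\dots,Z_{j-1}$}. Finally $B_{\alpha\alpha}\le2Dh$, so $\la|Z_j|^p\ra=O(h^{p/2})$ for every $p\ge1$.

\section{The bound on the Lyapunov spectrum}

We now compute the right-hand side of (\ref{psh}) as $h\to0$. Let $\Pi^k_j$ be the projection on the image of the span of $v_1,\dots,v_k$ under $e^{Z_j}\cdots e^{Z_1}$. By (\ref{step}),
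\begin{equation}\label{sum}
F_k(Z)=\sum_j\tr W_j\Pi^k_{j-1}+\sum_jq_{jk}+\sum_jO(|Z_j|^3),
\end{equation}
where $q_{jk}=\re\tr W_j(\Pi_{j-1}^k)^\perp Z_j\Pi^k_{j-1}$. The last sum is $O(h^{1/2})$ in the mean.

Condition on $Z_1,\dots,Z_{j-1}$. The vector $(\tr W_j\Pi^k_{j-1})_k$ is then a centred Gaussian. Since the subspaces are nested, its covariance is
\[
2Dh\big(\tr\Pi^k_{j-1}\Pi^l_{j-1}-kl/N\big)=2Dh\big(\min(k,l)-kl/N\big).
\]
This does not depend on the past. The first sum in (\ref{sum}) is therefore a sum of independent, identically distributed Gaussian vectors.

The conditional mean of $W_j$ is zero, and Gaussian conditional covariances are deterministic. So the conditional mean of $W_{ja}Z_{jb}$ is deterministic, and is given by (\ref{white}). The conditional mean of $q_{jk}$ is thus
\begin{equation}\label{drift}
2Dh\sum_a\tr E_a(\Pi^k_{j-1})^\perp E_a\Pi^k_{j-1}+O(h^2),
\end{equation}
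which equals $2Dh\,k(N-k)+O(h^2)$ by (\ref{knk}). The deviations of the $q_{jk}$ from their conditional means are martingale differences of variance $O(h^2)$. Hence $\sum_jq_{jk}\to2Dk(N-k)T$ in mean square.

Up to an error which vanishes in the mean, $F(Z)$ therefore has the law of the Gaussian vector $\Gamma$ with
\begin{equation}\label{Gamma}
\la\Gamma_k\ra=2Dk(N-k)T,\qquad
\operatorname{Cov}(\Gamma_k,\Gamma_l)=2DT\big(\min(k,l)-kl/N\big).
\end{equation}
Letting $h\to0$ in (\ref{psh}) gives $\la\Phi(L)\ra\le\la\Phi(\Gamma)\ra$. The Lipschitz condition is removed by monotone convergence, since a convex nondecreasing function is an increasing limit of maxima of finitely many nondecreasing affine functions.

To see that the bound is optimal, take independent centred Gaussian Hermitian matrices $W_j$ with covariance $2Dh\,\delta_{ab}$, and let $X=W_j/h$ on $I_j$. This noise satisfies (\ref{cov}) by the Cauchy--Schwarz inequality. The computation above with $Z_j=W_j$ shows that $\la\Phi(L)\ra\to\la\Phi(\Gamma)\ra$ for Lipschitz $\Phi$, and the same monotone approximation handles a general $\Phi$. We have proved:

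\begin{theorem}\label{t1}
Let $X$ be a Gaussian noise of intensity at most $D$. For every $T>0$, every orthonormal initial frame and every convex $\Phi:\mathbb R^{N-1}\to\mathbb R$ which is nondecreasing in each variable,
\[
\la\Phi(L_1,\dots,L_{N-1})\ra\le\la\Phi(\Gamma_1,\dots,\Gamma_{N-1})\ra,
\]
with $\Gamma$ given by (\ref{Gamma}). The right-hand side is the supremum of the left-hand side over all such noises, even among those with $R=0$.
\end{theorem}

Linear and exponential functions $\Phi$ give, for $1\le k<N$ and $x\ge0$,
\begin{gather}
\la\lambda_1+\cdots+\lambda_k\ra\le2Dk(N-k),\label{mean}\\
\operatorname{Prob}\big\{\lambda_1+\cdots+\lambda_k\ge2Dk(N-k)+x\big\}
\le\exp\Big(-\frac{NTx^2}{4Dk(N-k)}\Big).\nonumber
\end{gather}
In the same way, every moment $\la\exp(T\sum_k\mu_k\lambda_k)\ra$ with real $\mu_1\ge\dots\ge\mu_N$ is at most its white noise value.

Let us pass to large times. By the singular value decomposition, $e^{L_k}/\|\wedge^kP_T\|$ lies between $1$ and the modulus of a $k\times k$ minor of the frame, written in the basis of right singular vectors. For a Haar distributed frame the logarithm of this modulus is integrable. Hence the frame average of $L_k$ differs from $\log\|\wedge^kP_T\|$ by at most a constant depending on $N$.

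If $X$ is stationary and ergodic with $\la|S|\ra<\infty$, then by Kingman's theorem~\cite{kin} $T^{-1}\log\|\wedge^kP_T\|$ converges, almost surely and in the mean, to a constant $\Lambda_k$. This is the sum of the $k$ largest asymptotic exponents. Thus, for an independent Haar distributed frame,
\begin{equation}\label{lim}
\Lambda_k=\lim_{T\to\infty}\la L_k\ra/T .
\end{equation}
If the noise is Gaussian and (\ref{int}) holds for all $T$, then (\ref{mean}) gives $\Lambda_k\le2Dk(N-k)$.

\section{The effect of a finite correlation time}

Suppose now that $R$ is independent of $S$, that $\la|S(t)|^2\ra\le\sigma^2$, and that the frame is Haar distributed and independent of the noise. The ratio $D/\sigma^2$ plays the role of a correlation time. We shall improve (\ref{mean}) by stopping just short of white noise.

As explained in sect.~2, we may take $R=0$. Rescaling time makes $D=1$ and replaces $\sigma$ by $\sigma/D$. We then increase $\sigma$ by one, so that $\sigma\ge1$. We fix $1\le k<N$. The letters $c,c',c''$ denote positive constants depending only on $N$.

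Let $0<\epsilon\le1/2$ and $D'=1-\epsilon^2$, and replace (\ref{B}) by the real matrix $B=D'(2h-Q^h)$. The Hermitian part of $Z$ now has covariance $2D'h+\epsilon^2Q^h$, and is independent of the anti-Hermitian part. In law, therefore,
\[
Z_j=W_j+\epsilon S_j+iY_j .
\]
Here the three Hermitian families $W,S,Y$ are independent, and the $W_j$ are independent with covariance $2D'h\,\delta_{ab}$. In every $L^p$, $Y_j=O(h^{1/2})$ and $S_j=O(h)$. More precisely, $\la|S_j|^4\ra^{1/4}\le c\sigma h$.

We write $\Pi_j=\Pi_j^k$, and $\la\cdot\ra'$ for the average over $W$ and the frame at fixed $S$ and $Y$. The symbol $r_j$ stands for any term of $L^2$ norm $O(h^{3/2})$. For $p=1,2$ put
\[
m^{(p)}_j=\la\Pi_j^{\otimes p}\ra'-\la\Pi_0^{\otimes p}\ra' .
\]
Since $\la\Pi_0\ra'=(k/N)\one$ and $S_j$ is traceless, (\ref{step}) and (\ref{knk}) give
\begin{equation}\label{F}
\la F_k(Z)\ra=2D'k(N-k)T+\epsilon\sum_j\la\tr S_jm^{(1)}_{j-1}\ra+O(h^{1/2}).
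\end{equation}

We need an equation for $m_j^{(p)}$. Let $g\cdot\Pi$ be the projection on the image under $g$ of the range of $\Pi$. For a smooth function $f$ on the Grassmannian let $\partial_Zf(\Pi)=\frac{d}{ds}f(e^{sZ}\cdot\Pi)|_{s=0}$, which is real-linear in $Z$. By compactness,
\[
f(e^Z\cdot\Pi)=f(\Pi)+\partial_Zf(\Pi)+\tfrac12\partial_Z^2f(\Pi)+O(|Z|^3).
\]
The average of $f(e^{Z_j}\cdot\Pi)$ over $W_j$ is therefore, uniformly in $\Pi$,
\begin{equation}\label{gen}
f(e^{iY_j}\cdot\Pi)+D'h\sum_a\partial_{E_a}^2f(\Pi)+\epsilon\,\partial_{S_j}f(\Pi)+r_j .
\end{equation}

We claim that $\sum_a\partial_{E_a}^2=\sum_a\partial_{iE_a}^2$. Neither side depends on the orthonormal basis. At a given $\Pi$, choose a basis whose elements are either block diagonal or block off-diagonal with respect to $\Pi$. The former generate flows which fix $\Pi$. If $E$ is off-diagonal and $b=\Pi^\perp E\Pi$, then $e^{sE}$ and $e^{isE}$ map the range of $\Pi$ to the graphs of $sb+O(s^3)$ and $isb+O(s^3)$ respectively. Since $b\mapsto ib$ is an orthogonal map, the claim follows.

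For $f(\Pi)=\Pi^{\otimes p}$ we thus have $\sum_a\partial_{E_a}^2f=-\mathcal C_pf$, where $\mathcal C_p\ge0$ is the Casimir operator of unitary conjugation on $p$-fold tensors. Its kernel consists of the invariant tensors. The tensor $\la\Pi_0^{\otimes p}\ra'$ is invariant. The tensor $m^{(p)}_j$ is orthogonal to all invariant tensors, because their scalar products with $\Pi^{\otimes p}$ do not depend on $\Pi$. Writing $\mathcal U_j$ for conjugation by $e^{iY_j}$, we obtain from (\ref{gen})
\begin{equation}\label{rec}
m^{(p)}_j=\mathcal U_j\,e^{-D'h\mathcal C_p}m^{(p)}_{j-1}
+\epsilon\la\partial_{S_j}f(\Pi_{j-1})\ra'+r_j,\qquad m_0^{(p)}=0 .
\end{equation}

For $p=2$ the first term has norm at most $e^{-c'h}|m^{(2)}_{j-1}|$, and the second at most $c\epsilon|S_j|$. Summing a geometric series,
\begin{equation}\label{m2}
\la|m^{(2)}_j|^2\ra^{1/2}\le c\epsilon\sigma+O(h^{1/2}).
\end{equation}

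For $p=1$, eq.~(\ref{compl}) gives $\mathcal C_1=2N$ on traceless matrices. Moreover $\partial_Sf=\Pi^\perp S\Pi+\Pi S\Pi^\perp$ is a linear function of $\Pi\otimes\Pi$, since $k\Pi$ is a partial trace of this tensor. By Schur's lemma its Haar average is $\kappa S$, and (\ref{knk}) gives $\kappa=2k(N-k)/d$. With $\gamma=2ND'$, eq.~(\ref{rec}) becomes
\begin{equation}\label{m1}
m^{(1)}_j=e^{-\gamma h}\,\mathcal U_jm^{(1)}_{j-1}+\epsilon\kappa S_j+\eta_j+r_j,\qquad
|\eta_j|\le c\epsilon|S_j|\,|m^{(2)}_{j-1}| .
\end{equation}

We iterate (\ref{m1}) and substitute in (\ref{F}). The terms $r_j$ contribute $O(n^2h^{5/2})=O(h^{1/2})$. By (\ref{m2}) and H\"older's inequality with exponents $4,4,2$, the terms $\eta_j$ contribute at most $c\epsilon^3\sigma^3T+O(h^{1/2})$. With $V_j=e^{iY_j}\cdots e^{iY_1}$, the remaining contribution is
\[
\epsilon^2\kappa\sum_{l<j}e^{-\gamma(j-1-l)h}\la\tr\,(V_{j-1}^*S_jV_{j-1})(V_l^*S_lV_l)\ra .
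\]
Replacing $V_{j-1}$ by $V_j$ costs $O(h^{1/2})$. Let $\tilde S(t)=V_j^*S_jV_j/h$ on $I_j$. Up to $O(h^{1/2})$, the last expression is then
\begin{equation}\label{lor}
\frac{\epsilon^2\kappa}2\int_0^T\!\!\int_0^Te^{-\gamma|t-s|}\la\tr\tilde S(t)\tilde S(s)\ra ds\,dt
=\epsilon^2\kappa\int\frac{\gamma\,J(\omega)}{\gamma^2+\omega^2}\,\frac{d\omega}{2\pi},
\end{equation}
where $J(\omega)=\la|\int_0^Te^{i\omega t}\tilde S(t)\,dt|^2\ra$.

Given $Y$, the family $(V_j^*S_jV_j)$ is an orthogonal image of $(S_j)$, so its covariance is at most $2h$. This and Plancherel's formula give
\[
0\le J\le2dT,\qquad\int J\,\frac{d\omega}{2\pi}\le\sigma^2T .
\]
The weight in (\ref{lor}) decreases with $|\omega|$. Under these constraints the integral is therefore largest when $J=2dT$ on $|\omega|\le\Omega=\pi\sigma^2/(2d)$ and $J=0$ elsewhere. So (\ref{lor}) is at most $2k(N-k)T\epsilon^2\,\frac2\pi\arctan(\Omega/\gamma)$. Using (\ref{psh}) and letting $h\to0$, we find
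\begin{align*}
\frac{\la L_k\ra}T&\le2k(N-k)\Big(1-\frac{2\epsilon^2}\pi\arctan\frac\gamma\Omega\Big)+c\epsilon^3\sigma^3\\
&\le2k(N-k)-c'\epsilon^2\sigma^{-2}+c\epsilon^3\sigma^3 .
\end{align*}
We choose $\epsilon=c''\sigma^{-5}$ with $c''$ small, and restore the units. The result is:

\begin{theorem}\label{t2}
Let $S$ be a centred Gaussian strain satisfying (\ref{cov}) and $\la|S(t)|^2\ra\le\sigma^2$, and let $R$ be independent of $S$. Let the initial frame be Haar distributed and independent of the noise. There is $c_N>0$, depending only on $N$, such that for all $T>0$ and $1\le k<N$,
\[
2Dk(N-k)-\la\lambda_1+\cdots+\lambda_k\ra\ \ge\ c_N\,D\Big(\frac D{D+\sigma}\Big)^{12}.
\]
If $X$ is stationary and ergodic and the hypotheses hold for all $T$, the same lower bound holds for $2Dk(N-k)-\Lambda_k$.
\end{theorem}

The smallest possible deficit does vanish as a power of $D/\sigma$, even among stationary isotropic noises. Let $\beta(t)$ be a standard Brownian motion in the traceless Hermitian matrices, and take
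\[
X(t)=S(t)=\sqrt{2D}\;\frac{\beta(t)-\beta(t-\tau)}\tau .
\]
The correlation function is $\frac{2D}\tau(1-|t-s|/\tau)_+\,\delta_{ab}$. Hence (\ref{cov}) holds, and $\sigma^2=2Dd/\tau$. For $t\ge2\tau$ the matrix $S(t)$ is independent of $\Pi(t-\tau)$, so (\ref{kin}) gives
\[
\la\tr S(t)\Pi(t)\ra=2\re\int_{t-\tau}^t\la\tr S(t)\Pi^\perp(s)S(s)\Pi(s)\ra ds .
\]
Replace $\Pi(s)$ by $\Pi(t-2\tau)$, which is independent of the pair $S(t),S(s)$. By (\ref{kin}) the error is at most $c\tau^2\sigma^3$, and by (\ref{knk}) the result is $2Dk(N-k)$. Thus $2Dk(N-k)-\Lambda_k\le cD^2/\sigma$ for this noise.

\section{A non-Gaussian noise}

Condition (\ref{cov}) makes sense for any process with finite variance. One might hope that it always bounds $\Lambda_1$, perhaps with a larger constant. We shall see that it does not. The mechanism is the drift produced by fast closed loops, familiar from Wong--Zakai approximations~\cite{sus}. Here we spread the loops over many time scales.

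Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices, placed in the upper left corner of an $N\times N$ matrix. Let $f(s)$ take the values $4\sigma_z,4\sigma_x,-4\sigma_z,-4\sigma_x$ on the four quarters of $[0,1]$, and vanish elsewhere. Since $f$ is a step function with zero integral, its Fourier transform obeys
\begin{equation}\label{fhat}
|\hat f(\omega)|\le c\min(|\omega|,|\omega|^{-1}).
\end{equation}
The ordered exponential of $f$ is $g=e^{-\sigma_x}e^{-\sigma_z}e^{\sigma_x}e^{\sigma_z}$. Its $2\times2$ block has trace $2-4\sinh^41<-2$. So the singular values $s_i$ of $g$ are not all equal, while their product is $1$. By strict concavity of the logarithm, the average over the unit sphere satisfies
\[
\ell_0:=\int\log|gv|\,dv>\int\sum_i|v_i|^2\log s_i\,dv=0 .
\]

For $j\in\mathbb Z$ let $U_j$ be Haar unitaries and let $\nu_j$ be uniform on $\{1,\dots,K\}$. Let $\theta$ be uniform on $[0,1]$, and take all these variables independent. Define
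\[
X(\theta+j+s)=2^{\nu_j}\,U_j\,f(2^{\nu_j}s)\,U_j^*,\qquad0\le s<1 .
\]
This process is bounded, centred, Hermitian and unitarily invariant. As a suspension of an independent sequence, it is stationary and ergodic. The evolution across the $j$-th cell is $U_jgU_j^*$, whatever the value of $\nu_j$. For any fixed $v$, the increments of $\log|P_tv|$ across complete cells are therefore independent and identically distributed, with mean $\ell_0$. Hence $\Lambda_1=\ell_0$ for every $K$.

Given $\theta$, different cells are independent and centred. By Schur orthogonality for the adjoint representation, the variance of $\int\tr\varphi(t)X(t)\,dt$ is
\[
\frac1{Kd}\sum_{\nu=1}^K\sum_{a,b}\int_{\mathbb R}\Big(\int\varphi_a(u+s)\,2^\nu f_b(2^\nu s)\,ds\Big)^2du ,
\]
where $u$ runs through the values of $\theta+j$. By Plancherel's formula and (\ref{fhat}), the spectral density is the scalar
\[
\frac1{Kd}\sum_{\nu=1}^K|\hat f(2^{-\nu}\omega)|^2\le\frac cK .
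\]
Replacing $X(t)$ by $AX(At)$ multiplies both $\Lambda_1$ and the supremum of the spectral density by $A$. Choosing first $A$ and then $K$ large, we obtain:

\begin{theorem}\label{t3}
For every $N\ge2$, $D>0$ and $\Lambda>0$ there is a bounded, centred, stationary ergodic, unitarily invariant process of traceless Hermitian matrices whose spectral density is at most $2D$ at every frequency and whose top Lyapunov exponent is $\Lambda$.
\end{theorem}

\section{Conclusions}

For Hermitian matrices, the white noise law extends to all Gaussian noises of smaller covariance as an optimal inequality. A noise of bounded variance with independent rotation stays a definite distance below it, and without the Gaussian hypothesis the inequality is lost. We end with some remarks.

Take an isotropic Gaussian Hermitian noise of finite variance whose spectral density is largest at zero frequency, such as the Ornstein--Uhlenbeck process. By Theorem~\ref{t2}, every $\Lambda_k$ with $k<N$ is strictly smaller than for the white noise with the same integrated correlation. The Hermitian analogue of the identity proposed in ref.~\cite{iksz} is therefore false.

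When the rotation is correlated with the strain, (\ref{int}) cannot be weakened to (\ref{cov}). Let $\xi$ be a centred stationary scalar Gaussian process with correlation $e^{-t^2}$, and put
\[
S(t)=A\,\xi(Kt)\,\sigma_x,\qquad R(t)=\tfrac i2K\,\xi'(Kt)\,\sigma_z .
\]
The spectral density of $S$ is at most $cA^2/K$. In the frame rotating with $e^{i\xi\sigma_z/2}$ the generator is $A\xi(\sigma_x\cos\xi+\sigma_y\sin\xi)$, with mean $Ae^{-1/2}\sigma_y$. By the ergodic theorem, as $K\to\infty$ it converges to this mean weakly in $L^2[0,T]$, almost surely. The solutions then converge uniformly, and $\log\|P_T\|\to Ae^{-1/2}T$. This is arbitrarily large, while the spectral density of $S$ tends to zero.

Two questions remain open. The best power of $D/\sigma$ in Theorem~\ref{t2} lies between $1$ and $12$, and we have not determined it. For real matrices, we have not been able to remove the term $\min(k,N-k)$ from Theorem~\ref{t4}(i) below.

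\section*{Appendix}

In the passive scalar problem of refs.~\cite{gk,cfkl}, $X$ is the velocity gradient of an incompressible flow along a trajectory. Then $S$ is real symmetric, $R$ is real antisymmetric and the frame is real. We assume that $S$ is a centred Gaussian process of bounded variance satisfying (\ref{cov}), and that $R$ is independent of $S$. As before we may take $R=0$.

Choose the basis so that $E_1,\dots,E_{d'}$ span the real symmetric traceless matrices. Then
\[
\sum_{a\le d'}E_aAE_a=\tfrac12\big((\tr A)\one+A^{\mathsf T}\big)-A/N .
\]
We repeat the construction of sect.~2 with only these components. The matrix $B$ is real, so $Z_j=W_j+iY_j$ with independent real symmetric families $W$ and $Y$. The $W_j$ are independent, with covariance $2Dh\,\delta_{ab}$ for $a,b\le d'$.

The first sum in (\ref{sum}) still has mean zero. The main term of (\ref{drift}) becomes
\begin{equation}\label{realdrift}
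Dh\big(k(N-k)+\tr(\Pi^\perp)^{\mathsf T}\Pi\big)\le Dh\big(k(N-k)+\min(k,N-k)\big).
\end{equation}
With (\ref{psh}) this bounds $\la L_k\ra$. The extra trace vanishes for real $\Pi$, but the added noise makes $\Pi$ complex.

For polynomial observables this loss can be avoided. Let $\mu_1\ge\dots\ge\mu_N=0$ be even integers, let $m_k=(\mu_k-\mu_{k+1})/2$, and put
\[
w=\bigotimes_{k<N}(e_1\wedge\cdots\wedge e_k)^{\otimes m_k},
\]
where $e_1,\dots,e_N$ is the standard basis. The tensor $w\otimes w$ is a highest weight vector. It generates the irreducible representation $\pi$ of $SL_N(\mathbb C)$ with highest weight $\mu$. We use the same letter for the action of the Lie algebra, in which Hermitian matrices act as Hermitian operators. The standard formula for the Casimir eigenvalue reads
\begin{equation}\label{cas}
\sum_{a\le d}\pi(E_a)^2=C(\mu):=\sum_k\mu_k(N-2k+1)+\sum_k\mu_k^2-\frac1N\Big(\sum_k\mu_k\Big)^2 .
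\end{equation}
In particular $\sum_{a\le d'}\pi(E_a)^2\le C(\mu)$.

Let $\ell$ be the linear functional which contracts the two tensor factors with the standard bilinear form. It is $SO(N)$-invariant, and for real $g$
\[
\ell\big(\pi(g)\,w\otimes w\big)=\prod_k\vol(ge_1,\dots,ge_k)^{2m_k}.
\]
Let $u=\int_{SO(N)}\pi(O)\,w\otimes w\,dO$, so that $\ell(u)=1$. The $SL_N(\mathbb R)$ orbit of $w\otimes w$ spans the representation. By the Gram--Schmidt decomposition it consists of multiples of the vectors $\pi(O)\,w\otimes w$. An $SO(N)$-invariant functional is therefore determined by its value on $w\otimes w$. It follows that $\ell=(u,\cdot)/|u|^2$. For a frame which is Haar distributed on $SO(N)$ we get
\begin{equation}\label{zonal}
\la\exp\Big(T\sum_k\mu_k\lambda_k\Big)\ra=\frac{(u,\la\pi(P_T)\ra u)}{|u|^2}\le\|\la\pi(P_T)\ra\| .
\end{equation}

The variable $\int_0^T|S|\,dt$ has all exponential moments. By dominated convergence, $\la\pi(P_T)\ra$ is the limit of $\la\pi(e^{X_n}\cdots e^{X_1})\ra$. The function being averaged is holomorphic, so by the mean value property we may replace $X_j$ by $Z_j$ without changing the average.

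At fixed $Y$ the factors are independent. Put $\mathcal E_a(s)=e^{-is\pi(Y_j)}\pi(E_a)e^{is\pi(Y_j)}$. By the Dyson series, the average of $\pi(e^{Z_j})$ over $W_j$ is
\[
e^{i\pi(Y_j)}\Big(\one+2Dh\int_{0<s'<s<1}\sum_{a\le d'}\mathcal E_a(s)\mathcal E_a(s')\,ds'\,ds+O(h^{3/2})\Big).
\]
The remainder is uniform in $Y_j$, since $Y_j$ enters only through unitary conjugations. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{a\le d'}\mathcal E_a(s)\mathcal E_a(s')\Big\|\le\Big\|\sum_{a\le d'}\pi(E_a)^2\Big\|\le C(\mu).
\]
Each averaged factor thus has norm at most $1+DhC(\mu)+O(h^{3/2})$. Letting $h\to0$, we see that (\ref{zonal}) is at most $e^{DTC(\mu)}$.

Finally, take the real noise equal to $W_j/h$ on $I_j$. The projections now stay real. By (\ref{sum}) and (\ref{realdrift}), $L$ converges in law to the Gaussian vector with means $Dk(N-k)T$ and the covariance in (\ref{Gamma}). This is the law found in ref.~\cite{gk}, and its exponential moment is exactly $e^{DTC(\mu)}$. By Fatou's lemma the moment bound cannot be lowered. To summarize:

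\begin{theorem}\label{t4}
Let $S$ be a centred Gaussian process of real symmetric traceless matrices, with bounded variance, satisfying (\ref{cov}). Let $R$ be real antisymmetric and independent of $S$, and let $T>0$.

(i) For every real orthonormal frame and $1\le k<N$,
\[
\la\lambda_1+\cdots+\lambda_k\ra\le D\big(k(N-k)+\min(k,N-k)\big).
\]
The right-hand side is at most $1+2/N$ times the white noise value $Dk(N-k)$.

(ii) For an independent frame, Haar distributed on $SO(N)$, and even integers $\mu_1\ge\dots\ge\mu_N=0$,
\[
\la\exp\Big(T\sum_k\mu_k\lambda_k\Big)\ra\le e^{DTC(\mu)},
\]
with $C(\mu)$ given by (\ref{cas}). This bound is optimal.
\end{theorem}

\end{document}
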